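# A rounding proof of the single-subnetwork reduction for network revenue management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider network revenue management with independent demand, where a sale consumes at most one unit of each resource. The value function is approximated by an arbitrary function on one subnetwork plus a linear function of the other resources. Laumer & Barz (2023) showed that the resulting approximate linear program is equivalent to a compact linear program. We give a short, self-contained proof of their theorem, including the correspondence between all feasible solutions. A solution of the compact program yields one fractional state-action pair for each state of the subnetwork. Adding the same uniform random number to all coordinates and rounding down gives the required distribution. No ordering of the products and no induction over the resources is needed.

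*Keywords:* Revenue management, Approximate dynamic programming, Reductions, Non-separability, Dependent rounding

## 1. Introduction and literature review

In network revenue management (NRM), a seller accepts or rejects requests for products that share scarce resources, such as the seats on consecutive legs of a bus line. The associated dynamic program is usually too large to solve, and even its approximate linear programs (ALPs) are exponentially large. A reduction replaces an ALP by an equivalent compact program. Laumer & Barz (2023, Theorem 1) obtained a reduction for independent demand and unit consumption when the approximation is arbitrary on a single subnetwork and linear elsewhere. The difficult part of their proof is to recover a distribution on state-action pairs from the variables of the compact program.

This paper contributes the following:

1. We prove the same theorem, under the same assumptions, by recovering the distribution with a single rounding formula that treats capacities and decisions alike.
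2. We show that the recovered distribution is sparse. For each period and subnetwork state, the size of its support is at most linear in the numbers of products and resources.

### 1.1. Literature review

Adelman (2007) introduced the ALP for NRM with affine basis functions. Tong & Topaloglu (2014) reduce it by exploiting a network flow structure with integer solutions. Vossen & Zhang (2015) derive this reduction by Dantzig–Wolfe decomposition and also treat separable piecewise linear approximations.

Closest to our work is Appendix B of Laumer & Barz (2023), the only earlier proof of the single-subnetwork reduction that we know. The compact program and the aggregation of variables used below are theirs. Their proof first sorts the products in each subnetwork state and builds nested offer sets through telescoping sums. It then adds the remaining resources inductively, distinguishing three cases for each expected capacity. The last case returns to the sorted offer sets to bound the probability that a resource is needed.

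Both of our tools are classical. Dependent randomized rounding is used to prove the integrality of polyhedra by Bertsimas, Teo, & Vohra (1999), among others, and we claim no novelty for Lemma 1. Splitting a variable into one share per subnetwork state follows the description of the convex hull of a union of polyhedra by Balas (1998). Our contribution is to apply them so that capacity is allocated *before* any actions are drawn. Feasibility then follows from the monotonicity of the floor function. No result of these papers is assumed in our proof.

### 1.2. Outline

Section 2 sets up the model and the ALP. Section 3 states and proves the reduction, and Section 4 concludes. The rounding lemma is verified in Appendix A.

## 2. Preliminaries

### 2.1. Model

There are resources $i\in\mathcal I=\{1,\dots,I\}$, products $j\in\{1,\dots,J\}$ and periods $t\in\{1,\dots,T\}$. Resource $i$ has integer capacity $c_i\ge0$. In period $t$, product $j$ is requested with probability $p_{t,j}$. A sale earns $f_{t,j}$ and consumes $a_{ij}\in\{0,1\}$ units of resource $i$. The absence of a request counts as a dummy product, so $\sum_jp_{t,j}=1$. We write $\mathbf c=(c_i)_i$ and $\mathbf a_j=(a_{ij})_i$.

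A state $\mathbf r$ lists the remaining capacities, and an action $\mathbf u\in\{0,1\}^J$ lists the products offered. Consider the polytope of *fractional state-action pairs*

$$
Q:=\big\{(\mathbf r,\mathbf u)\in\mathbb R^I\times\mathbb R^J \;\big|\; 0\le r_i\le c_i,\ \ 0\le u_j\le1,\ \ a_{ij}u_j\le r_i\quad\forall i,j\big\}.
$$

For $t\ge2$, the set $\Omega_t$ of feasible state-action pairs consists of the integer points of $Q$. The set $\Omega_1$ consists of those integer points with $\mathbf r=\mathbf c$.

**Running Example.** A bus line has legs AB, BC and CD with capacities $\mathbf c=(2,1,1)$. It sells the products AB, BC and AD over $T=2$ periods. In the first period, AB and BC are each requested with probability $1/2$.

### 2.2. The non-separable approximation

Fix a subnetwork $\mathcal I_1\subseteq\mathcal I$ and let $\mathcal I_{AL}:=\mathcal I\setminus\mathcal I_1$. Let $\pi$ restrict a vector to its coordinates in $\mathcal I_1$. Put $\mathbf b_j:=\pi(\mathbf a_j)$, and let $\mathfrak S_t:=\{\pi(\mathbf r)\mid(\mathbf r,\mathbf u)\in\Omega_t\}$ be the set of subnetwork states. The value function is approximated by

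$$
v_t(\mathbf r)\approx W_{t,\pi(\mathbf r)}+\sum_{i\in\mathcal I_{AL}}V_{t,i}r_i .
$$

The dual of the resulting ALP has variables $X_{t,\mathbf r,\mathbf u}\ge0$ for $(\mathbf r,\mathbf u)\in\Omega_t$, constrained to sum to one in each period. Thus $X_t$ is the distribution of a random pair $(\mathbf R,\mathbf U)\in\Omega_t$. We denote probabilities and expectations under $X_t$ by $\mathbb P_t$ and $\mathbb E_t$, which are linear in $X_t$. With $\mathbf S:=\pi(\mathbf R)$, the program reads

$$
P_{NSEP}:\qquad\max_X\ \sum_{t,j}p_{t,j}f_{t,j}\,\mathbb E_t[U_j]
$$

subject to, for all $t$, $\mathbf s\in\mathfrak S_t$ and $i\in\mathcal I_{AL}$,

$$
\mathbb P_t(\mathbf S=\mathbf s)=\begin{cases}1,&t=1\\ \sum_jp_{t-1,j}\,\mathbb P_{t-1}(\mathbf S-U_j\mathbf b_j=\mathbf s),&t\ge2,\end{cases}\tag{1}
$$

$$
\mathbb E_t[R_i]=\begin{cases}c_i,&t=1\\ \sum_jp_{t-1,j}\,\mathbb E_{t-1}[R_i-a_{ij}U_j],&t\ge2.\end{cases}\tag{2}
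$$

## 3. The reduction for a single subnetwork

The following is the compact program (8)–(15) of Laumer & Barz (2023), without the subnetwork index. The variable $\xi_{t,j,\mathbf s,1}$ is present only if $\mathbf b_j\le\mathbf s$, and is read as zero otherwise.

$$
\widehat P^{(\star)}_{NSEP}:\qquad\max_{\varrho,\xi,\mu,\rho,\Upsilon\ge0}\ \sum_{t,j}p_{t,j}f_{t,j}\,\mu_{t,j,1}
$$

subject to, for all $t$, $j$, $\mathbf s\in\mathfrak S_t$, $i\in\mathcal I_{AL}$ and $u\in\{0,1\}$,

$$
\varrho_{t,\mathbf s}=\begin{cases}1,&t=1\\ \sum_jp_{t-1,j}\sum_{(\mathbf s',u'):\,\mathbf s'-u'\mathbf b_j=\mathbf s}\xi_{t-1,j,\mathbf s',u'},&t\ge2,\end{cases}\tag{3}
$$

$$
\rho_{t,i}=\begin{cases}c_i,&t=1\\ \rho_{t-1,i}-\sum_jp_{t-1,j}a_{ij}\mu_{t-1,j,1},&t\ge2,\end{cases}\tag{4}
$$

$$
\sum_{\mathbf s}\varrho_{t,\mathbf s}=1,\tag{5}
$$

$$
\xi_{t,j,\mathbf s,0}+\xi_{t,j,\mathbf s,1}=\varrho_{t,\mathbf s},\tag{6}
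$$

$$
\sum_{\mathbf s}\xi_{t,j,\mathbf s,u}=\mu_{t,j,u},\tag{7}
$$

$$
a_{ij}\xi_{t,j,\mathbf s,1}\le\Upsilon_{t,i,\mathbf s},\tag{8}
$$

$$
\sum_{\mathbf s}\Upsilon_{t,i,\mathbf s}\le\rho_{t,i}.\tag{9}
$$

Its size is $\mathcal O\big(TIJ(1+\max_ic_i)^{|\mathcal I_1|}\big)$. The two programs are linked by the aggregation

$$
\begin{aligned}
\varrho_{t,\mathbf s}&=\mathbb P_t(\mathbf S=\mathbf s),&\qquad \xi_{t,j,\mathbf s,u}&=\mathbb P_t(\mathbf S=\mathbf s,\,U_j=u),\\
\mu_{t,j,u}&=\mathbb P_t(U_j=u),&\qquad \rho_{t,i}&=\mathbb E_t[R_i].
\end{aligned}\tag{10}
$$

**Theorem 1** (Laumer & Barz, 2023). *In the model of Section 2, and for every choice of the subnetwork $\mathcal I_1$, the programs $P_{NSEP}$ and $\widehat P^{(\star)}_{NSEP}$ are equivalent:*

*(i) For every feasible $X$, there is a feasible $(\varrho,\xi,\mu,\rho,\Upsilon)$ satisfying (10).*

*(ii) For every feasible $(\varrho,\xi,\mu,\rho,\Upsilon)$, there is a feasible $X$ satisfying (10).*

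*Solutions related by (10) have the same objective value.*

The proof uses one elementary fact, verified in Appendix A. Here $\mathbf 1$ is the all-ones vector and the floor is taken coordinatewise.

**Lemma 1.** *Let $\mathbf z\in Q$ and let $\Theta$ be uniform on $[0,1)$. Then $\lfloor\mathbf z+\Theta\mathbf 1\rfloor$ is an integer point of $Q$, has mean $\mathbf z$, and agrees with $\mathbf z$ in every coordinate where $\mathbf z$ is an integer.*

**Proof of Theorem 1.** Under (10), the objectives coincide, (1) is the same equation as (3), and (2) is the same as (4) because $\sum_jp_{t-1,j}=1$. What remains concerns one period at a time, so we fix $t$ and drop this index.

*(i)* Define $\varrho,\xi,\mu,\rho$ by (10), and let $\Upsilon_{i,\mathbf s}:=\mathbb E[R_i1_{\{\mathbf S=\mathbf s\}}]$. The law of total probability gives (5)–(7), and (9) with equality. The inequalities $a_{ij}U_j\le R_i$ give (8). They also give $\xi_{j,\mathbf s,1}=0$ unless $\mathbf b_j\le\mathbf s$.

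*(ii)* We need a random pair in $\Omega_t$ satisfying (10). We first share each $\rho_i$, $i\in\mathcal I_{AL}$, among the subnetwork states. Let $\ell_{i,\mathbf s}:=\max_ja_{ij}\xi_{j,\mathbf s,1}$. By (8), (9), (4) and (5),

$$
\sum_{\mathbf s}\ell_{i,\mathbf s}\ \le\ \rho_i\ \le\ c_i\ =\ \sum_{\mathbf s}c_i\varrho_{\mathbf s}.\tag{11}
$$

Moreover, $\ell_{i,\mathbf s}\le c_i\varrho_{\mathbf s}$, by (6) if $c_i\ge1$ and by (11) if $c_i=0$. Hence a suitable convex combination $(y_{i,\mathbf s})_{\mathbf s}$ of the two vectors $(\ell_{i,\mathbf s})_{\mathbf s}$ and $(c_i\varrho_{\mathbf s})_{\mathbf s}$ satisfies

$$
\ell_{i,\mathbf s}\le y_{i,\mathbf s}\le c_i\varrho_{\mathbf s}\quad\forall\mathbf s,\qquad\sum_{\mathbf s}y_{i,\mathbf s}=\rho_i.\tag{12}
$$

If $\varrho_{\mathbf s}=0$, then $\xi$ and $y$ vanish at $\mathbf s$, so such states can be ignored. For every other state, define $\mathbf z^{\mathbf s}=(\mathbf r^{\mathbf s},\mathbf u^{\mathbf s})$ by

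$$
\pi(\mathbf r^{\mathbf s}):=\mathbf s,\qquad r^{\mathbf s}_i:=\frac{y_{i,\mathbf s}}{\varrho_{\mathbf s}}\quad(i\in\mathcal I_{AL}),\qquad u^{\mathbf s}_j:=\frac{\xi_{j,\mathbf s,1}}{\varrho_{\mathbf s}}.
$$

Then $\mathbf z^{\mathbf s}\in Q$. Indeed, the bounds on the coordinates follow from (6) and (12). The inequality $a_{ij}u^{\mathbf s}_j\le r^{\mathbf s}_i$ follows from (12) for $i\in\mathcal I_{AL}$, and holds for $i\in\mathcal I_1$ because $u_j^{\mathbf s}=0$ unless $\mathbf b_j\le\mathbf s$. In period $t=1$ there is only one state $\mathbf s$, so $y_{i,\mathbf s}=\rho_i=c_i$ and $\mathbf r^{\mathbf s}=\mathbf c$.

Now draw $\mathbf S$ according to $\varrho$, draw $\Theta$ independently and uniformly from $[0,1)$, and set

$$
\boxed{(\mathbf R,\mathbf U):=\big\lfloor\mathbf z^{\mathbf S}+\Theta\mathbf 1\big\rfloor .}\tag{13}
$$

By Lemma 1, $(\mathbf R,\mathbf U)\in\Omega_t$, $\pi(\mathbf R)=\mathbf S$, and

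$$
\mathbb P(\mathbf S=\mathbf s,\,U_j=1)=\varrho_{\mathbf s}u_j^{\mathbf s}=\xi_{j,\mathbf s,1},\qquad
\mathbb E[R_i]=\sum_{\mathbf s}\varrho_{\mathbf s}r_i^{\mathbf s}=\rho_i\quad(i\in\mathcal I_{AL}).
$$

The remaining identities in (10) follow from (6) and (7). Hence the distribution of (13) is the required $X_t$. □

The construction also limits the number of state-action pairs used.

**Corollary 1.** *In Theorem 1(ii), $X$ can be chosen so that each $X_t$ has at most $(J+|\mathcal I_{AL}|+1)\,|\mathfrak S_t|$ positive entries.*

**Proof.** At most $J+|\mathcal I_{AL}|$ coordinates of $\mathbf z^{\mathbf s}$ are fractional. As $\Theta$ runs through $[0,1)$, the rounded value of each of them changes once, and the other coordinates stay fixed. □

Given $\mathbf S$, the actions in (13) are the nested offer sets of Laumer & Barz (2023), although our proof never has to identify them. The capacities are distributed differently. Their induction doubles the support for each resource with non-integer $\rho_{t,i}>1$, so it uses at least $2^k$ pairs when there are $k$ such resources.

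**Running Example.** Let $\mathcal I_1=\{\mathrm{BC},\mathrm{CD}\}$ and offer all products in period 1. In period 2, we then have $\varrho_{(1,1)}=\varrho_{(0,1)}=1/2$ and $\rho_{\mathrm{AB}}=3/2$. For the products (AB, BC, AD), a feasible choice is

$$
(\xi_{j,(1,1),1})_j=\big(\tfrac18,\tfrac14,\tfrac12\big),\qquad(\xi_{j,(0,1),1})_j=\big(\tfrac14,0,0\big).
$$

The shares of leg AB in the two states are $\frac25(\frac12,\frac14)+\frac35(1,1)=(0.8,\,0.7)$. Therefore

$$
\mathbf z^{(1,1)}=(1.6,\,1,\,1;\ 0.25,\,0.5,\,1),\qquad\mathbf z^{(0,1)}=(1.4,\,0,\,1;\ 0.5,\,0,\,0).
$$

Table 1 lists the outcomes of (13).

**Table 1.** The recovered distribution in period 2.

| $\mathbf S$ | $\Theta$ | $\mathbf R$ | $\mathbf U$ | Probability |
|---|---|---|---|---|
| (1,1) | [0, 0.4) | (1,1,1) | (0,0,1) | 0.2 |
| (1,1) | [0.4, 0.5) | (2,1,1) | (0,0,1) | 0.05 |
| (1,1) | [0.5, 0.75) | (2,1,1) | (0,1,1) | 0.125 |
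| (1,1) | [0.75, 1) | (2,1,1) | (1,1,1) | 0.125 |
| (0,1) | [0, 0.5) | (1,0,1) | (0,0,0) | 0.25 |
| (0,1) | [0.5, 0.6) | (1,0,1) | (1,0,0) | 0.05 |
| (0,1) | [0.6, 1) | (2,0,1) | (1,0,0) | 0.2 |

## 4. Conclusion

The single-subnetwork reduction holds for two reasons. Given the state of the subnetwork, the ALP depends only on the conditional means of capacities and decisions. In addition, feasibility only compares one coordinate with another or with an integer, and rounding with a common shift preserves both these comparisons and the means.

With several non-affine subnetworks, the same argument would have to condition on their joint state, whose distribution the subnetwork-wise variables do not record. We make no claim about that case.

## Appendix A. Proof of Lemma 1

For real $x$, let $g(x):=\lfloor x+\Theta\rfloor$. This equals $\lfloor x\rfloor+1$ with probability $x-\lfloor x\rfloor$ and $\lfloor x\rfloor$ otherwise, so $\mathbb E[g(x)]=x$. For every value of $\Theta$, the map $g$ is nondecreasing and fixes each integer. Since $a_{ij}\in\{0,1\}$, each inequality defining $Q$ compares a coordinate either with an integer or with another coordinate. Applying $g$ to both sides shows that the rounded point satisfies the same inequality. □
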